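# Non-Convergence of Controls and Multipliers in the Multiplier Method for State-Constrained Convex Optimal Control

Claude

*Autonomous unpublished manuscript*

Outrata and Kříž proved that the weak cluster points of the controls generated by the fixed-penalty multiplier method in $L_2$ are optimal, provided the multipliers stay bounded. We show that this cannot be strengthened to convergence, even for a time-invariant problem with polyhedral data and a Slater point. In our example, with exact minimization and zero initial multiplier, the multipliers converge in norm, yet no choice of minimizers makes the controls or their averages converge weakly. If one redundant constraint is deleted, the multipliers do not converge even as measures, for any initial multiplier and any summable tolerances. With smooth data and a strongly convex cost, every continuum of probability measures on an interior compact null set occurs as their cluster set.

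## INTRODUCTION

For a finite-dimensional convex program with a Kuhn–Tucker vector, the multipliers of the Hestenes–Powell method converge, even if that vector is not unique [14], [15]. For a solvable linear program the exact method reaches an optimal multiplier after finitely many steps [2], [15], and the primal iterate can then be kept constant.

Outrata and Kříž [13] applied the method to optimal control problems with state-space constraints, taking the multipliers in $L_2$. Their Theorem 2.4 assumes bounded multipliers and concludes that the controls are asymptotically minimizing and that their weak cluster points are solutions. Boundedness is a real restriction, because a Slater condition only provides multipliers which are measures.

Later work has weakened the hypotheses. Convergence of values and residuals without dual attainment is studied in [1], and the primal iterates converge under strong convexity [11]. For state constraints, variants with adaptive penalties yield subsequences of multipliers converging weakly\* to measures [9], [10]. The whole sequence is known to converge when the optimal multiplier is unique [16].

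We show that the passage to subsequences cannot be avoided in general, either for the controls or for the multipliers.

- **Theorem 2.1** gives a time-invariant polyhedral problem on which the exact method, started at zero, satisfies all hypotheses of [13, Theorem 2.4]. Its controls diverge for every choice of minimizers.
- **Theorem 3.2** shows that, without one redundant constraint, the multipliers of the same problem have a nondegenerate segment of measures as their cluster set. This holds for all initial multipliers and all summable tolerances.
- **Theorem 3.3** shows that the known properties of this cluster set, compactness and connectedness, are the only ones, in a class of smooth problems with a unique solution.

Oscillation built into smooth data is a familiar source of counterexamples in convex optimization [3], [6]. The nested wells in Theorem 3.3 follow an idea used for Gibbs measures at zero temperature [4]; see [7] for prescribed cluster sets in that setting. Polyhedral time-invariant data leave no room for such a construction. In Theorems 2.1 and 3.2 the oscillation comes instead from the chattering discovered by Fuller [5] (see also [12], [17]). The chattering solution itself is classical. What we add is a coupling which turns its self-similarity in time into periodicity of the algorithm in $\log k$.

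Throughout, $(\cdot)_+$ is the positive part, $\|\cdot\|$ is the Hilbert norm, $\|\cdot\|_1$ is the $L_1$ norm summed over components, $|G|$ is the Lebesgue measure of $G$, and $\Delta_t$ is the unit mass at $t$.

## 1. PROBLEM FORMULATION

The basic problem (BP) of [13] is

$$S(u)=\varphi(x(T))+\int_0^T\psi(x,u)\,dt\to\inf$$

subject to

$$\dot x=Ax+Bu,\quad x(0)=x_0,\quad u\in\omega,\quad \bar q(x(t))\le0\ \text{ on }[0,T],\quad a(x(T))\le0 .$$

The functions $\varphi,\psi$ are convex and lower semicontinuous, and $\bar q,a$ are convex and continuous. The set $\omega\subset L_2$ is closed and convex, and $S$ is finite on $\omega$. The problem is feasible, and either $\omega$ is bounded or $S$ is coercive on $\omega$. The optimal value is denoted by $\mu$.

We collect both constraints in an element $q(u)$ of the product $H$ of $L_2$ and a Euclidean space. In the notation of [13], we put $\Lambda=-p^*$ and $c=2r>0$. Let

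$$\ell(u,\Lambda)=S(u)+\langle\Lambda,q(u)\rangle,\qquad g_0(\Lambda)=\inf_{u\in\omega}\ell(u,\Lambda)\quad(\Lambda\ge0),$$

with $g_0=-\infty$ elsewhere. The augmented Lagrangian is

$$L(u,\Lambda)=\max_{\Lambda'\ge0}\Big[\ell(u,\Lambda')-\frac{\|\Lambda'-\Lambda\|^2}{2c}\Big]=\min_{\eta\ge q(u)}\Big[S(u)+\langle\Lambda,\eta\rangle+\frac c2\|\eta\|^2\Big].\tag{1}$$

The extrema are attained at $\Lambda'=(\Lambda+cq(u))_+$ and $\eta=(\Lambda'-\Lambda)/c$. Put $g(\Lambda)=\inf_\omega L(\cdot,\Lambda)$. A *run with tolerances* $\alpha_k\ge0$ is a sequence with $u_k\in\omega$ and

$$L(u_k,\Lambda_k)\le g(\Lambda_k)+\alpha_k,\qquad \Lambda_{k+1}=(\Lambda_k+cq(u_k))_+ .\tag{2}$$

It is *exact* if all $\alpha_k=0$. This is the scheme (18), (19) of [13], where $\sum\sqrt{\alpha_k}<\infty$ is required.

By [13, Theorems 2.1, 2.2 and inequality (20)], we have $\sup g_0=\sup g=\mu$ and

$$g(\Lambda)=\max_{\Lambda'}\Big[g_0(\Lambda')-\frac{\|\Lambda'-\Lambda\|^2}{2c}\Big],\qquad \|\Lambda_{k+1}-\tilde\Lambda_k\|^2\le2c\alpha_k,\tag{3}$$

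where $\tilde\Lambda_k$ is the maximizer for $\Lambda=\Lambda_k$. Comparing (1) and (3), we get

$$L(u,\Lambda)-g(\Lambda)\le\ell(u,\Lambda')-g_0(\Lambda')\quad\text{for }\Lambda'=(\Lambda+cq(u))_+ ,\tag{4}$$

with equality in an exact step. Thus an exact run is a proximal point sequence for $-g_0$, and $u_k$ minimizes $\ell(\cdot,\Lambda_{k+1})$.

The next two lemmas are standard in substance. We prove them because the multipliers will not always be bounded.

**Lemma 1.1.** Any two runs satisfy
$$\|\Lambda_{k+1}-\Lambda'_{k+1}\|^2\le\|\Lambda_k-\Lambda'_k\|^2+4c(\alpha_k+\alpha_k').$$

*Proof.* Let $\eta,\eta'$ be the minimizers in (1) for the two steps. Compare each of the pairs $(u_k,\eta)$ and $(u_k',\eta')$ with their midpoint, which is admissible by convexity. Adding the two inequalities gives
$$\tfrac12\langle\Lambda_k-\Lambda_k',\eta-\eta'\rangle+\tfrac c4\|\eta-\eta'\|^2\le\alpha_k+\alpha_k'.$$
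Multiply by $4c$ and add $\|\Lambda_k-\Lambda_k'\|^2$. □

**Lemma 1.2.** If $\sum\alpha_k<\infty$, then $\|\Lambda_{k+1}-\Lambda_k\|\to0$ and $g_0(\tilde\Lambda_k)\to\mu$.

*Proof.* By (3),
$$g(\Lambda_{k+1})\ge g_0(\tilde\Lambda_k)-\alpha_k=g(\Lambda_k)+\frac{\|\tilde\Lambda_k-\Lambda_k\|^2}{2c}-\alpha_k .$$
Hence $g(\Lambda_k)$ converges, and $\eta_k=(\Lambda_{k+1}-\Lambda_k)/c$ satisfies $\sum\|\eta_k\|^2<\infty$. For any $P\in H$, formula (1) gives $g(P)\le g(\Lambda_k)+\alpha_k+\langle P-\Lambda_k,\eta_k\rangle$. Therefore
$$\|\Lambda_{k+1}-P\|^2\le\|\Lambda_k-P\|^2+c^2\|\eta_k\|^2+2c\alpha_k-2c\,[g(P)-g(\Lambda_k)].$$
Summation shows that $\lim g(\Lambda_k)\ge g(P)$, so the limit is $\mu$. Finally, $g(\Lambda_k)\le g_0(\tilde\Lambda_k)\le\mu$. □

## 2. OSCILLATION OF THE CONTROLS

Let $T=1$. In this section all functions are written in the remaining time $s=1-t$, and derivatives are taken with respect to $s$.

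Let $\xi=0.3460\ldots$ be the root in $(0,1)$ of $\xi^4-2\xi^3-2\xi^2-2\xi+1=0$, and put $\kappa=\xi^2$. Define $U$ on $(0,\infty)$ by
$$U=1\ \text{ on }(\kappa,1],\qquad U(\kappa s)=-U(s).$$
Let $Z^{(4)}=U$, with $Z,Z',Z'',Z'''$ vanishing at $0$, and put $X=Z''$. Then
$$X(\kappa s)=-\kappa^2X(s),\qquad Z(\kappa s)=-\kappa^4Z(s),\qquad |Z|\le \frac{s^4}{24},\qquad |Z'|\le \frac{s^3}6 .$$

The system consists of three chains of integrators:
$$z^{(4)}=u^1,\qquad y^{(5)}=u^2,\qquad h^{(6)}=u^3,\qquad \omega=\{u:\ |u^i|\le1\text{ a.e.}\}.$$
At the initial instant $s=1$, the function $z$ and its first three derivatives agree with those of $Z$. The initial data of $y$ and $h$ are zero. The terminal vector is
$$e(u)=(z,\dots,z''',\ y,\dots,y^{(4)},\ h,\dots,h^{(5)})(0)\in R^{15},$$
and we write $v(u)=h^{(5)}(0)$.

We have $e(U,0,0)=0$, and $0$ is an interior point of the convex set $e(\omega)$. For the last two chains this follows from controllability and symmetry. If it failed for the first, a supporting functional would give $U=\operatorname{sign}p$ a.e. on $[0,1]$ for a nonzero polynomial $p$. This is impossible, since $U$ switches infinitely often.

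Fix $Y\in C^\infty[0,1]$ with $0\le Y\le1$, $Y=1$ on $[0,\frac12]$ and $Y=0$ near $1$. Choose $0<\delta\le1/384$ so that $\delta\max|Y^{(5)}|\le1$ and $e(\omega)$ contains the $\ell_1$-ball of radius $3\delta$ about $0$. Let $\mathcal R\subset R^{15}$ be the square on which $|y(0)|\le\delta$, $|h^{(5)}(0)|\le\delta$ and the other thirteen coordinates vanish. Let $d(u)$ be the $\ell_1$-distance from $e(u)$ to $\mathcal R$.

With the constant $N$ of Lemma 2.2 below, consider

$$\text{(P)}\qquad S(u)=\int_0^1|z''|\,ds-y(0)+N\,d(u)\to\inf$$

subject to $u\in\omega$ and

$$q^\pm(u)(s)=y(s)-\frac{s^4}{12}\pm\big(z(s)+h(s)\big)\le0\quad\text{on }[0,1].$$

Problem (P′) is (P) with the additional terminal constraint $y(0)\le0$. This constraint is redundant, since $q^++q^-=2y(0)$ at $s=0$. We write the multipliers of (P′) as $\Lambda=(\lambda,\nu)$, where $\lambda=(\lambda^+,\lambda^-)$. For (P), the component $\nu$ is omitted.

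Take $z$, $y-s^4/12$, $h$ and their derivatives as the state. Then both problems have the form BP with $n=15$, constant matrices, linear constraints, and finite piecewise linear $\varphi$ and $\psi$.

**Theorem 2.1.** Problem (P′) has a Slater point. For every $r>0$ and every exact run with $\Lambda_0=0$:

(i) $\Lambda_k\to(0,0,1)$ in the norm of $H$;

(ii) $\limsup v(u_k)=\delta$ and $\liminf v(u_k)=-\delta$, and the arithmetic means of $v(u_k)$ diverge.

Consequently, neither $u_k$ nor $\frac1k\sum_{j<k}u_j$ converges weakly, and the terminal states do not converge.

The proof rests on three lemmas. The first is a quantitative form of the optimality of the chattering control.

**Lemma 2.1.** There is $\gamma>0$ with the following property. If $x''=u$ on $[0,1]$, $|u|\le1$, and $x,x'$ agree with $X,X'$ at $0$ and at $1$, then
$$\int_0^1|x|\ge\int_0^1|X|+\gamma\|u-U\|_1^3 .$$

*Proof.* Summing geometric series, we find on $[\kappa,1]$
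$$X(s)=\frac{(1-\kappa)^3}{2(1+\kappa)(1+\kappa^2)}-\frac{1-\kappa}{1+\kappa}(1-s)+\frac{(1-s)^2}2 .$$
In particular,
$$X(\xi)=\frac{\xi^2(1-\xi)^2(\xi^4-2\xi^3-2\xi^2-2\xi+1)}{2(1+\xi^2)(1+\xi^4)}=0 .$$
Since $X(\kappa)<0<X(1)$, this zero is simple and is the only one in $[\kappa,1]$. By self-similarity, $\operatorname{sign}X(s)=-U(s/\xi)$ a.e.

The function $E(s)=-\kappa X(s/\xi)$ therefore satisfies $E''=\operatorname{sign}X$ and $\operatorname{sign}E=-U$ a.e. Two integrations by parts give
$$\int|x|-\int|X|\ge\int E''(x-X)=\int E\,(u-U)=\int|E|\,|u-U| .$$

Because the zero is simple, the part of $\{|X|\le\epsilon\}$ in $[\kappa^{j+1},\kappa^j]$ has measure at most $C\kappa^j\min(1,\epsilon\kappa^{-2j})$. Summing over all integers $j$, we get $|\{|E|\le\epsilon\}|\le C_1\sqrt\epsilon$. With $m=\|u-U\|_1$, the last integral is thus at least $\epsilon(m-2C_1\sqrt\epsilon)$. Take $\sqrt\epsilon=m/(4C_1)$. □

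Put $\omega_0=\{u\in\omega:\ d(u)=0\}$.

**Lemma 2.2.** For sufficiently large $N$, the following holds whenever $\Lambda\ge0$ and $\|\lambda\|_1+\nu\le4$: every minimizer of $\ell(\cdot,\Lambda)$ over $\omega$ lies in $\omega_0$.

*Proof.* The convex function $\ell(\cdot,\Lambda)-Nd$ has oscillation on $\omega$ bounded by a constant $K$ independent of $N$ and of such $\Lambda$. Take $N>K/\delta$.

Let $d=d(u)>0$, and let $e_0$ be a point of $\mathcal R$ nearest to $e(u)$. By the choice of $\delta$, some $u'\in\omega$ has $e(u')=e_0-\delta(e(u)-e_0)/d$. The control $u''=(\delta u+du')/(\delta+d)$ satisfies $e(u'')=e_0$. Hence
$$\ell(u'',\Lambda)\le\ell(u,\Lambda)-Nd+\frac{Kd}{\delta+d}<\ell(u,\Lambda).\qquad\square$$

Minimizers exist, since $\omega$ is weakly compact.

Put $b^\pm(s)=-s^4/12\pm Z(s)$, so that $-s^4/8\le b^\pm\le-s^4/24$. For $u\in\omega_0$, Taylor's formula at $s=0$ gives
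$$|z|\le\frac{s^4}{24},\quad |z-Z|\le\frac{s^3}6\|u^1-U\|_1,\quad |y-y(0)|\le\frac{s^5}{120},\quad \Big|h-\frac{v(u)s^5}{120}\Big|\le\frac{s^6}{720}.\tag{5}$$
Consequently, on $\omega_0$,
$$q^\pm(u)\le y(0)-\frac{s^4}{50},\qquad |q^\pm(u)-y(0)-b^\pm|\le s^5+s^3\|u^1-U\|_1 .\tag{6}$$

For $|\theta|\le\delta$, the control $\hat u(\theta)=(U,\theta Y^{(5)},0)$ belongs to $\omega_0$ and has $y=\theta Y$. Thus
$$q^\pm(\hat u(\theta))=\theta Y+b^\pm,\qquad S(\hat u(\theta))=\int_0^1|X|-\theta .\tag{7}$$
At $\hat u(-\delta)$ all constraint functions are at most $-\delta$, so this is a Slater point.

For $\Lambda^*=(0,0,1)$, Lemmas 2.1 and 2.2 give $g_0(\Lambda^*)=\int_0^1|X|$. This is also the cost of the feasible control $\hat u(0)$. Hence $\mu=\int_0^1|X|$ in both problems, and $\Lambda^*$ solves the dual of (P′).

**Lemma 2.3.** For every integer $j\ge0$, the continuous function
$$F_j(\sigma)=\int_0^\infty s^j\big[(\sigma+b^+)_+-(\sigma+b^-)_+\big]\,ds,\qquad\sigma>0,$$
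satisfies $F_j(\kappa^4\sigma)=-\kappa^{j+5}F_j(\sigma)$ and is not identically zero.

*Proof.* The identity follows from $b^\pm(\kappa s)=\kappa^4b^\mp(s)$. Since $(-b^\pm)'\ge s^3/6$, the functions $-b^\pm$ have inverses $s_\pm$, and
$$(j+1)F_j'=s_+^{j+1}-s_-^{j+1}.$$
So $F_j\equiv0$ would imply $b^+\equiv b^-$, that is, $Z\equiv0$. □

*Proof of Theorem 2.1.* **Step 1.** Güler's estimate for the proximal point method [8, Theorem 2.1], applied to $-g_0$, reads
$$2ck\,[\mu-g_0(\Lambda_k)]+\|\Lambda_k-\Lambda^*\|^2+k^2\|\Lambda_k-\Lambda_{k-1}\|^2\le\|\Lambda_0-\Lambda^*\|^2=1\tag{8}$$
for $k\ge1$. It gives $\nu_k\le2$ and $\|\lambda_k\|_1\le\sqrt2$. By Lemma 2.2, every $u_k$ lies in $\omega_0$.

Let $y_k$ be the value $y(0)$ produced by $u_k$, and put $A_k=c\sum_{j<k}y_j$. Induction in (2) gives
$$\nu_k=\max_{0\le i\le k}(A_k-A_i),\qquad \lambda_k^\pm(s)=\max_{0\le i\le k}\ c\sum_{j=i}^{k-1}q^\pm(u_j)(s).\tag{9}$$

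By (8), $cy_j\le\nu_{j+1}-\nu_j\le1/(j+1)$. We use this for $i\ge k/2$, and $A_k-A_i\le\nu_k\le2$ for $i<k/2$. In both cases $A_k-A_i\le4(k-i)/k$. Now (6) and (9) yield
$$0\le\lambda_k^\pm\le2,\qquad \lambda_k^\pm(s)=0\quad\text{for }s\ge w_k:=\Big(\frac{200}{ck}\Big)^{1/4}.\tag{10}$$
Thus $\lambda_k\to0$ in $L_2$. By (7),
$$g_0(\Lambda_k)\le\mu+\theta(\nu_k-1)+\delta\|\lambda_k\|_1\qquad\text{for }\theta=\pm\delta .$$
Together with (8), this gives $\nu_k\to1$ and proves (i).

**Step 2.** The control $u_{k-1}$ minimizes $\ell(\cdot,\Lambda_k)$. Compare it with the control obtained by replacing its first component by $U$. With $m=\|u^1_{k-1}-U\|_1$, Lemma 2.1, (5) and (10) give
$$\gamma m^3\le\|\lambda_k\|_1w_k^3\,m\le4w_k^4\,m .$$
Hence $m=O(k^{-1/2})$.

For $s\le w_k$, the remainders in (6) for $u_0,\dots,u_{k-1}$ therefore add up to at most $kw_k^5+O(w_k^3k^{1/2})=O(k^{-1/4})$. So, uniformly on $[0,w_k]$,
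$$\lambda_k^\pm(s)=\max_{0\le i\le k}\big[A_k-A_i+c(k-i)b^\pm(s)\big]+o(1).\tag{11}$$

Since $\nu_k=A_k-\min_{i\le k}A_i\to1$, the sequence $A_i$ has a least term $A_{i_0}$, and $A_k\to A_{i_0}+1$. Given $\epsilon>0$, fix $I>i_0$ such that $|A_k-A_i|\le\epsilon$ for $i,k\ge I$.

In (11), the terms with $i\ge I$ are at most $\epsilon$, and the term $i=k$ is zero. The terms with $i<I$ are at most $1+ckb^\pm(s)+o(1)$, with equality for $i=i_0$. It follows that
$$\lambda_k^\pm=(1+ckb^\pm)_++o(1)\quad\text{uniformly on }[0,w_k].\tag{12}$$
For $s\ge w_k$, both $\lambda_k^\pm$ and $(1+ckb^\pm)_+$ vanish.

**Step 3.** Put $G(\tau)=\tau^{5/2}F_5(1/\tau)$. By Lemma 2.3, $G$ is continuous, not identically zero, and satisfies $G(\kappa^{-4}\tau)=-G(\tau)$. By (12),
$$\Phi_k:=\int_0^1s^5(\lambda_k^+-\lambda_k^-)\,ds=(ck)^{-3/2}\,[G(ck)+o(1)].$$

On $\omega_0$, the third control component enters $\ell(\cdot,\Lambda_k)$ only through
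$$\int_0^1(\lambda_k^+-\lambda_k^-)\,h\,ds=\frac{v(u)\Phi_k}{120}+O(k^{-7/4}),$$
where we used (5) and (10). This component can be changed, within $\omega_0$, so that $v=\delta$ or $v=-\delta$. Minimality of $u_{k-1}$ therefore implies
$$v(u_{k-1})\,\Phi_k\le-\delta|\Phi_k|+O(k^{-7/4}).$$

Choose $0<\tau_1<\tau_2$ with $G>0$ on $[\tau_1,\tau_2]$. As $n\to\infty$,
$$v(u_{k-1})=(-1)^{n+1}\delta+o(1)\quad\text{uniformly for }ck\in\kappa^{-4n}[\tau_1,\tau_2].$$
Since $|v|\le\delta$ on $\omega_0$, this gives the upper and lower limits in (ii).

The ratio of the endpoints of these windows is the fixed number $\tau_2/\tau_1>1$. If the arithmetic means converged, the averages over the windows would have the same limit, which is impossible.

Finally, $v$ is a continuous affine functional of $u$ and a coordinate of the terminal state. This proves the last assertion. □

**Remark.** The solution of (P′) is not unique. This is necessary: under the hypotheses of [13, Theorem 2.4], uniqueness implies weak convergence. The divergence is nevertheless not caused by a poor selection among minimizers, since (ii) holds for every selection.

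## 3. OSCILLATION OF THE MULTIPLIERS

In this section there are no terminal constraints, and we identify $\lambda_k=\Lambda_k$ with the measure $\lambda_k\,dt$. A nonnegative vector measure $m$ on $[0,T]$ is an *optimal multiplier* if
$$S(u)+\int q(u)\,dm\ge\mu\quad\text{for all }u\in\omega .$$
The *cluster set* of a run is the set of weak\* cluster points of $\lambda_k$.

We first record the positive result, which is of the type proved in [9], [10].

**Theorem 3.1.** Suppose that $\bar u\in\omega$ satisfies $q(\bar u)\le-\theta<0$ on $[0,T]$. Then every run with $\sum\alpha_k<\infty$ satisfies
$$\limsup\|\lambda_k\|_1\le\frac{S(\bar u)-\mu}\theta .\tag{13}$$
Its cluster set is a nonempty, compact and connected set of optimal multipliers.

*Proof.* We have $\ell(u,\tilde\Lambda_k)\ge g_0(\tilde\Lambda_k)\to\mu$ for each $u\in\omega$, by Lemma 1.2. Also $\|\lambda_{k+1}-\tilde\Lambda_k\|\to0$ by (3). Taking $u=\bar u$ gives (13). Passing to a weak\* limit for arbitrary $u$ gives optimality.

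The sequence lies in a compact metrizable set, and the distance between consecutive terms tends to zero. Its cluster set is therefore nonempty, compact and connected. □

In finite dimensions this set is a single point. The next two theorems show that here it need not be.

**Theorem 3.2.** There is $\beta_0>0$ such that, for problem (P), every $r>0$, every $\lambda_0\in L_2$ and every run with $\sum\alpha_k<\infty$, the cluster set is
$$\big\{\big((\tfrac12+\beta)\Delta_T,\ (\tfrac12-\beta)\Delta_T\big):\ |\beta|\le\beta_0\big\}.$$

**Theorem 3.3.** Let $\Gamma\subset(1,2)$ be a compact set of measure zero. Let $\mathcal K$ be a nonempty, weakly\* compact and connected set of probability measures on $\Gamma$. There is a function $b\in C^\infty[0,2]$ such that the problem
$$\tfrac12\|u\|^2-y(2)\to\inf,\qquad \dot y=u,\quad y(0)=0,\quad u=0\text{ on }[1,2],\quad y(t)+b(t)\le0\text{ on }[0,2]\tag{14}$$
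has the following properties.

(i) It has a Slater point and a unique solution. Its optimal multipliers are exactly the probability measures on $\Gamma$.

(ii) For every $r>0$, every $\lambda_0\in L_2$ and every run with $\sum\alpha_k<\infty$, the cluster set equals $\mathcal K$.

Problem (14) has the form BP. Indeed, adjoin $1,t,t^2$ to the state, extend $b$ smoothly with bounded second derivative, and write the constraint as $y+[b(t)+Ct^2]-Ct^2\le0$. For large $C$, the bracket is convex in the state $t$, and the last term is linear in the state $t^2$.

Both proofs compare an arbitrary run with an explicit one. Assume the following.

**(A)** There are a continuous vector function $b\le0$, a continuous scalar function $0\le Y\le1$ and controls $\hat u(\theta)\in\omega$, $|\theta|\le\delta$, such that
$$q^i(\hat u(\theta))=\theta Y+b^i,\qquad S(\hat u(\theta))=\mu-\theta+o(\theta).$$
The set where some $b^i$ vanishes is nonempty, and $Y=1$ in a neighbourhood of it.

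Put $M(\sigma)=\sum_i\int_0^T(\sigma+b^i)_+\,dt$. This function is convex and strictly increasing for $\sigma\ge0$, with $M(0)=0$. Define $\sigma_k$ and $\pi_k$ by
$$M(\sigma_k)=\frac1{ck},\qquad \pi_k^i=ck\,(\sigma_k+b^i)_+ .$$
Then $\|\pi_k\|_1=1$ and $\sigma_k\downarrow0$. By convexity, $k\sigma_k=\sigma_k/(cM(\sigma_k))$ is nondecreasing, so $\sigma_{k+1}/\sigma_k\to1$.

Fix $k_0$ such that, for $k\ge k_0$, we have $\sigma_k\le\delta$ and $Y=1$ wherever $\pi_k\ne0$. For these $k$ put
$$W_k=\sum_i|\{\pi_k^i>0\}|,\qquad \varepsilon_k=\sup_{0\le\theta\le\sigma_k}\big[\ell(\hat u(\theta),\pi_k)-g_0(\pi_k)\big].$$

**Lemma 3.1.** Let (A) hold, let the $\varepsilon_k$ be finite, and suppose that $W_k\big(1+\sum_{j=k_0}^k\varepsilon_j\big)\to0$. Then every run with $\sum\alpha_k<\infty$ satisfies $\|\lambda_k-\pi_k\|_1\to0$.

*Proof.* Put $\theta_k=(k+1)\sigma_{k+1}-k\sigma_k$. Then $0\le\theta_k\le\sigma_{k+1}$. We claim that
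$$\pi_{k+1}=(\pi_k+cq(\hat u(\theta_k)))_+\qquad(k\ge k_0).$$
Where $\sigma_k+b^i>0$, we have $Y=1$, and the expression in brackets equals $c(k+1)(\sigma_{k+1}+b^i)$. Elsewhere $\theta_kY+b^i\le0$, and both sides vanish. This proves the claim.

By (4), the pairs $(\hat u(\theta_k),\pi_k)$, $k\ge k_0$, form a run with tolerances $\varepsilon_{k+1}$. Lemma 1.1 gives
$$\|\lambda_k-\pi_k\|^2\le C\Big(1+\sum_{j=k_0}^k\varepsilon_j\Big).$$
By the Cauchy–Schwarz inequality,
$$\sum_i\int_{\{\pi_k^i>0\}}|\lambda_k^i-\pi_k^i|\,dt\to0 .$$
In particular, these sets carry mass $1-o(1)$ of $\lambda_k$.

For small $\theta>0$ we have $q(\hat u(-\theta))\le-\theta$. Applying (13) and letting $\theta\to0$, we obtain $\limsup\|\lambda_k\|_1\le1$. Since $\lambda_k\ge0$ for $k\ge1$, the remaining mass tends to zero. □

*Proof of Theorem 3.2.* Assumption (A) holds by (7). From $-s^4/8\le b^\pm\le-s^4/24$ we see that $M(\sigma)$ is of exact order $\sigma^{5/4}$ near zero. Thus $\pi_k$ is supported in $0\le s\le w$, where $w=(24\sigma_k)^{1/4}=O(k^{-1/5})$.

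Since $\|\pi_k\|_1=1$, Lemma 2.2 allows us to compute $g_0(\pi_k)$ over $\omega_0$. For $u\in\omega_0$ and $m=\|u^1-U\|_1$, Lemma 2.1 and (6) give
$$\ell(u,\pi_k)\ge\mu+\langle\pi_k,b\rangle+\gamma m^3-w^3m-w^5\ge\mu+\langle\pi_k,b\rangle-O(w^{9/2}).$$
On the other hand, $\ell(\hat u(\theta),\pi_k)=\mu+\langle\pi_k,b\rangle$. Hence $\varepsilon_k=O(k^{-9/10})$ and
$$W_k\Big(1+\sum_{j=k_0}^k\varepsilon_j\Big)=O(k^{-1/10}).$$
By Lemma 3.1, it suffices to find the cluster set of $\pi_k$.

These measures have total mass one and concentrate at $s=0$, that is, at $t=T$. For large $k$,
$$\int(\pi_k^+-\pi_k^-)\,ds=\frac{F_0(\sigma_k)}{M(\sigma_k)} .$$
For small $\sigma$ we have $M(\kappa^4\sigma)=\kappa^5M(\sigma)$. By Lemma 2.3, the quotient $F_0/M$ near zero is therefore a nonzero continuous function which changes sign under $\sigma\mapsto\kappa^4\sigma$. Its range there is an interval $[-2\beta_0,2\beta_0]$ with $\beta_0>0$ independent of $r$. Since $\sigma_k\to0$ and $\sigma_{k+1}/\sigma_k\to1$, every point of this interval is a cluster value. □

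*Proof of Theorem 3.3.* **Construction of $b$.** We metrize weak\* convergence of probability measures by the bounded Lipschitz norm. Choose $m_j\in\mathcal K$ with cluster set $\mathcal K$ and with consecutive distances tending to zero. This is possible by connectedness: for each $n$, pass through a finite $1/n$-net of $\mathcal K$ in steps shorter than $1/n$.

Next choose, inductively, smooth functions $0\le\chi_j\le1$ such that:

- $\chi_j=1$ near $\Gamma$, and $\operatorname{supp}\chi_j$ lies in $(1,2)$ and within distance $1/j$ of $\Gamma$;
- $\operatorname{supp}\chi_{j+1}\subset\{\chi_j=1\}$;
- whenever $\{\chi_j=1\}\subset G\subset\operatorname{supp}\chi_j$ and $G$ is measurable, normalized Lebesgue measure on $G$ is within $1/j$ of $m_j$.

To do so, approximate $m_j$ by a finite convex combination $\sum a_i\Delta_{t_i}$ with distinct $t_i\in\Gamma$. For small $\epsilon>0$, the compact set $\Gamma\cup\bigcup_i[t_i,t_i+a_i\epsilon]$ has measure $\epsilon$, and its normalized measure is close to $m_j$. Take $\chi_j=1$ near this set, with support of measure sufficiently close to $\epsilon$.

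Choose $\vartheta_j>0$ decreasing so rapidly that, with $\Sigma_j=\sum_{i\ge j}\vartheta_i$,
$$\vartheta_j\|\chi_j\|_{C^j}\le2^{-j},\qquad \Sigma_{j+1}\le\frac{\vartheta_j\,|\{\chi_j=1\}|}{2j}.\tag{15}$$
Put $b=-\sum_j\vartheta_j(1-\chi_j)$. This function is smooth and nonpositive. It vanishes exactly on $\Gamma$ and is constant outside $\operatorname{supp}\chi_1$.

**Assertion (i).** Feasibility implies $y(2)\le0$. Hence $u=0$ is the unique solution and $\mu=0$. Assumption (A) holds with $\hat u(\theta)=\theta\mathbf 1_{[0,1]}$ and $Y(t)=\min(t,1)$, and $\hat u(-\theta)$ is a Slater point for $\theta>0$.

Testing an optimal multiplier $m$ with $u=0$ shows that it is carried by $\Gamma$. For such $m$ the Lagrangian is $\frac12\|u\|^2+(m(\Gamma)-1)y(2)$. This is nonnegative for all admissible $u$ exactly when $m(\Gamma)=1$.

**Assertion (ii).** For large $k$ we have $\ell(u,\pi_k)=\frac12\|u\|^2+\langle\pi_k,b\rangle$, so $\varepsilon_k=\sigma_k^2/2$. Near a point $t_0\in\Gamma$ we have $b(t)\ge-C(t-t_0)^2$. This gives $M(\sigma)\ge C'\sigma^{3/2}$ for small $\sigma$, with $C'>0$, and hence $\sigma_k=O(k^{-2/3})$. Thus $\sum\varepsilon_k<\infty$. Also $W_k\to|\Gamma|=0$, so Lemma 3.1 applies.

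It remains to find the cluster set of $\pi_k$. By the nesting of the supports,
$$\{\chi_j=1\}\subset\{-b<\sigma\}\subset\operatorname{supp}\chi_j\qquad\text{for }\Sigma_{j+1}<\sigma\le\Sigma_j .$$
Let $j=j(k)$ be defined by $\Sigma_{j+1}<\sigma_k\le\Sigma_j$, and write
$$(\sigma_k+b)_+=\int_0^{\sigma_k}\mathbf 1_{\{-b<\sigma\}}\,d\sigma .$$
The levels $\sigma>\Sigma_{j+2}$ contribute a mixture of probability measures, each within $1/j$ of $m_j$ or $m_{j+1}$. Their total weight is at least $\vartheta_{j+1}|\{\chi_{j+1}=1\}|$. The other levels have weight at most $\Sigma_{j+2}$, which by (15) is a fraction at most $1/(2j)$ of the whole.

Therefore the distance between $\pi_k$ and $m_{j(k)}$ tends to zero. Since $\Sigma_{j+1}\le\Sigma_j/2$ and $\sigma_{k+1}/\sigma_k\to1$, the index $j(k)$ takes every sufficiently large value. The cluster set is thus $\mathcal K$. □

**Example.** Let $\mathcal K$ consist of all probability measures on $\Gamma$. If $\Gamma$ has two points, asymptotically the whole mass of the multiplier travels between them infinitely often. If $\Gamma$ is a null Cantor set, each run accumulates at every point of an infinite-dimensional set of optimal multipliers.

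## 4. CONCLUSION

Under the hypotheses of [13, Theorem 2.4], the statement about cluster points cannot be replaced by convergence of the controls or of their averages. This remains so for time-invariant polyhedral data, a Slater point, exact minimization and norm convergence of the multipliers. When the multipliers are unbounded in $L_2$, Rockafellar's theorem on their convergence cannot be recovered by passing to the space of measures.

The examples have limitations. Theorem 2.1 concerns exact runs started at zero, whereas Theorems 3.2 and 3.3 allow all starts and all summable tolerances. The penalty parameter is fixed throughout, so the adaptive algorithms of [9], [10] are not covered. The initial state of (P) is specially chosen, and no stability under perturbation of the data is claimed.

The oscillation is also slow. The asymptotic pattern reverses when $k$ is multiplied by $\kappa^{-4}\approx4.9\cdot10^3$ in Theorem 2.1, and by $\kappa^{-5}\approx4.1\cdot10^4$ in Theorem 3.2. A computation of moderate length could therefore suggest convergence where there is none.
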